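# The price of nonlinear constraints for primal convergence in dual methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a program with a $\theta$-strongly convex objective, $m$ constraints, and a Lagrange multiplier of norm at most $R$. If the constraints are affine and their matrix has norm at most $M$, then $k$ minimizations of the Lagrangian locate the solution to within $2MR/(\theta k)$. We ask what can be guaranteed when the constraints are arbitrary convex functions and $M$ bounds their Jacobian only at the solution. For $m\ge 2k$, we show that the best worst-case distance to the solution attainable by a deterministic dual method is, up to absolute constants,
$$\frac{MR}{\theta}\min\Big\{1,\frac{\ln(2k)+\ln\ln(4m)}{k}\Big\}.$$
Thus acceleration needs no control of the constraints away from the solution, yet convex programs are strictly harder than their linearizations there. The rate is attained by a method that updates each multiplier from the values of its own constraint.

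**Key words.** dual optimization, primal convergence, oracle complexity, nonlinear constraints

## 1. Introduction

A dual method attaches a price to each constraint of a convex program, minimizes the resulting Lagrangian, and adjusts the prices according to the constraint values it observes. The minimization often splits into small independent problems, which explains the use of these methods in networks and control [2, 3]. The user needs the primal solution, so the natural measure of efficiency is the primal error after a given number of Lagrangian minimizations.

For strongly convex objectives and affine constraints, fast dual gradient methods approach the solution $x^\star$ at the rate $O(1/k)$ [1, 2, 3]. For nonlinear constraints, the known rates replace the norm of the constraint matrix by a bound on the slopes of the constraints over a whole region [1, 4, 5]. Such a bound can be very large. For quadratic or exponential constraints on $\mathbb R^n$, no global bound exists.

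The analysis of Lu and Johansson [1] suggests that less may be needed. They prove that the Lagrangian minimizer $\bar x(u)$ satisfies $\|\bar x(u)-x^\star\|\le\gamma(u^\star)\|u-u^\star\|$ for *every* dual feasible $u$, where $\gamma(u^\star)$ involves subgradients of the constraints at $x^\star$ alone [1, Sec. 3]. Their convergence rates, in contrast, involve Lipschitz constants and suprema of $\gamma$ over sets. If the constraints are replaced by their linearization at $x^\star$, the solution and the multiplier stay the same and these quantities disappear. This raises the question studied here: *can a dual method guarantee for a convex program what it guarantees for the linearization of that program at its solution?*

We show that it cannot, and we determine the loss up to an absolute constant. It is the factor $\ln(2k)+\ln\ln(4m)$. The upper bound involves no Lipschitz constant, no bound on the domain, and no bound on the slack of inactive constraints. The lower bound holds already for piecewise affine constraints that are affine near $x^\star$. It also shows that no rate in these parameters is uniform in $m$, whereas the affine rate does not depend on $m$.

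Section 2 states the model, and Section 3 gives the inequalities that control the primal error. Section 4 presents the method and its rate. Section 5 gives the matching lower bounds, and Section 6 concludes. All proofs are collected in the appendix.

### 1.1. Notation

We write $x^{(i)}$ for the $i$th entry of a vector. Inequalities, maxima and minima of vectors are entrywise. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. The unit vectors are $e_i$, the all-ones vector is $\mathbf 1$, and $\mathbf 1_C$ is the indicator vector of an index set $C$. The projection of $s\in\mathbb R$ onto $[-r,r]$ is $[s]_r$. A *dyadic* number is one of the form $2^j$ with $j\in\mathbb Z$.

## 2. Problem formulation

Let $f,g^{(1)},\dots,g^{(m)}:\mathbb R^n\to\mathbb R$ be convex and let $X\subseteq\mathbb R^n$ be closed and convex. The problem is
$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)\le0,\quad x\in X. \tag{2.1}$$
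Put $D=\mathbb R^m_+$ and fix $\theta,M,R>0$.

**Assumption 1.**

(a) The function $f-\frac\theta2\|\cdot\|^2$ is convex on $X$.

(b) There are a feasible point $x^\star$, a vector $u^\star\in D$, and a matrix $J$ whose $i$th row is a subgradient of $g^{(i)}$ at $x^\star$, such that $u^{\star T}g(x^\star)=0$ and $x^\star$ minimizes $f(x)+u^{\star T}Jx$ over $X$.

(c) $\|J\|\le M$ and $\|u^\star\|\le R$.

Part (b) is the Karush–Kuhn–Tucker condition, which holds under Slater's condition. Together with (a), it makes $x^\star$ the unique solution. Linear equalities are covered by writing each as two inequalities, which increases $\|J\|$ by a factor of at most $\sqrt2$.

For $u\in D$, define
$$\mathcal L(x,u)=f(x)+u^Tg(x),\qquad \bar x(u)=\arg\min_{x\in X}\mathcal L(x,u),\qquad d(u)=\mathcal L(\bar x(u),u).$$

A *dual method with $k$ calls* is a deterministic procedure that knows $n,m,\theta,M,R$ and $X$. It chooses $u_1,\dots,u_k\in D$ adaptively, and after choosing $u_t$ it receives $\bar x(u_t)$, $f(\bar x(u_t))$ and $g(\bar x(u_t))$. It then outputs a point $\hat x\in\mathbb R^n$. The output may be a Lagrangian minimizer, an average, or any other function of the answers.

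Let $\mathcal R(k,m)$ be the infimum, over these methods, of the supremum of $\|\hat x-x^\star\|$ over all $n$ and all problems with $m$ constraints that satisfy Assumption 1. Our goal is to determine $\mathcal R(k,m)$.

### 2.1. Comparison with related work

If $g$ is $G$-Lipschitz on $X$, then $\nabla d$ is $G^2/\theta$-Lipschitz on $D$ [5, Lemma 7]. The argument of [1, Sec. 4.2] then gives the error $2GR/(\theta k)$ with $k$ calls. For affine constraints one can take $G=M$, but Assumption 1 places no bound on $G/M$. For example, take $g^{(i)}(x)=\exp(a_i^Tx-b_i)-1$ with $a_i\neq0$ and $X=\mathbb R^n$. Then $G=\infty$, while $\|J\|$ is at most the norm of the matrix with rows $a_i^T$.

Assumption 1 does give a quadratic upper bound centered at $u^\star$; see (3.4). Goujaud, Taylor and Dieuleveut [6] show that, for general convex functions with such a bound, the optimal rate in function value is $1/k$. This corresponds to a primal error of order $1/\sqrt k$. We obtain a faster rate because each constraint lies above its linearization, so the error of linearizing has a known sign in every coordinate.

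Zhang and Lan [7] obtain bounds governed by the smoothness of the Lagrangian near the optimal multiplier, for an oracle that returns gradients of $f$ and $g$. Klein and Young [8] prove lower bounds for Lagrangian methods on packing and covering linear programs. We have not found in the literature a guarantee for dual methods under Assumption 1 alone, or a lower bound separating this class from its affine subclass.

Several of our tools are borrowed:

- Acceleration by querying averages of the outputs of an optimistic online learner follows Cutkosky [9].
- The learner uses the betting viewpoint of [10], the optimistic product update of [11], and a mixture over scales as in [12]. Related regret bounds appear in [13, 14]. The bound needed here must tolerate one-sided perturbations of arbitrary size at every step.
- Lemma 3.2 is a form of the Rademacher–Menshov inequality, whose sharpness is classically shown with a Hilbert-type matrix [15].
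- The lower bounds use a resisting oracle [16] and build an instance from its answers, in the spirit of [17].

## 3. Primal errors and their variation

The gap $d(u^\star)-d(u)$ depends on the slack of the inactive constraints. We remove this dependence by working with
$$E(u)=\mathcal L(x^\star,u)-d(u),\qquad \hat g(u)=g(\bar x(u))-g(x^\star).$$
By convexity, $\hat g(u)\ge J(\bar x(u)-x^\star)$.

**Lemma 3.1.** *Under Assumption 1, $E$ is convex on $D$, and for all $u,v\in D$,*
$$\tfrac\theta2\|\bar x(u)-x^\star\|^2\le E(u), \tag{3.1}$$
$$E(u)-E(v)+\tfrac\theta2\|\bar x(u)-\bar x(v)\|^2\le\hat g(u)^T(v-u), \tag{3.2}$$
$$E(u)\le u^{\star T}J(\bar x(u)-x^\star)-u^T\hat g(u), \tag{3.3}$$
$$E(u)\le\tfrac{M^2}{2\theta}\|u-u^\star\|^2. \tag{3.4}$$

*Proof.* See Appendix 7.1.

The usual fast gradient methods exploit (3.2) only for consecutive iterates. We use it across many time lags. Fix a horizon $N=2^\nu$ with an integer $\nu\ge1$, and set
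$$T=4\big\lceil\log_2\big(2N^2\log_2(2m)\big)\big\rceil. \tag{3.5}$$
For integers $\ell\ge1$, define the weights
$$\mu_\ell=\mathbb 1\{\ell=1\}+\frac{\mathbb 1\{\ell\le T\}}{T^2}+\frac{\mathbb 1\{\ell\in\{1,2,4,\dots,N\}\}}{(\nu+1)\ell}. \tag{3.6}$$
Then $T\ge8\nu+4$ and $\sum_\ell\ell\mu_\ell\le3$. For a scalar or vector sequence $y_1,\dots,y_N$, extended by $y_k=0$ for $k\le0$, put
$$V_\ell(y)=\sum_{k=1}^N\|y_k-y_{k-\ell}\|^2,\qquad \mathcal V(y)=\sum_\ell\mu_\ell V_\ell(y).$$

**Lemma 3.2.** *Every scalar sequence satisfies $\max_k y_k^2\le(\nu+1)^2\,\mathcal V(y)$.*

*Proof.* See Appendix 7.2.

Since $\mathcal V$ is additive over coordinates, the lemma controls the peaks of all the linearized constraints together, even when they occur at different times.

## 4. Primal convergence in an accelerated dual method

### 4.1. A rule for one multiplier

The following rule outputs a number $w_k\ge0$ and then receives a number $s_k$, which will be a scaled constraint value. One may think of $w_k$ as a stake that earns $w_ks_k$. The size of the inputs is unknown. A base stake $w_k^0$ is used to raise a level $c_k$ to the appropriate size, and accounts at different scales $\beta$ exploit a positive drift in the inputs. Let $B=N^2\sqrt m$.

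**Algorithm 1.**

*Initialization:*

1. Set $c_0=1$, $b_0=s_0=0$ and $w_1^0=1/N$. For each dyadic $\beta\in[2,2^9B]$, open an account with balance $W^\beta=1/(4\beta)$.

*Operation:* At each time $k=1,\dots,N$:

2. For each open account, let $w_k^\beta=W^\beta/(\beta-[s_{k-1}]_{\beta/8})$. Output $w_k=w_k^0+\sum_{\beta\text{ open}}w_k^\beta$.
3. Receive $s_k$ and set $b_k=\max\{b_{k-1},-s_k\}$.
4. Treat each open account as follows. If $s_k<-\beta/8$, close it as *abandoned*. Otherwise add $w_k^\beta s_k$ to $W^\beta$, and close it as *cashed* if now $W^\beta\ge\beta^2$.
5. Set
$$c_k=\Big(c_{k-1}^2+w_k^0(s_k+b_k)+\sum_{\beta\text{ cashed at time }k}\beta^2\Big)^{1/2},\qquad w_{k+1}^0=\frac{w_k^0}{2}+c_k-c_{k-1}+\frac{c_k}{N}.$$
6. Let $\lambda$ be the largest dyadic number not exceeding $c_k$. If $\lambda>c_{k-1}$, make a *deposit of level $\lambda$*: add $\lambda^3/(4\beta)$ to each open account with $\beta>\lambda$. ∎

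The initial balances count as a deposit of level $1$ at time $0$. Since $s_k+b_k\ge0$, the sequence $c_k$ is nondecreasing. Step 4 multiplies a balance by at least $6/7$, so all stakes are nonnegative.

**Proposition 4.1.** *Run Algorithm 1 on any real inputs $s_1,\dots,s_N$. Let $\gamma\ge0$ and $u\in[0,\sqrt m]$ satisfy $u\gamma=0$. Then every real sequence with $y_k\le s_k+\gamma$ for $k=1,\dots,N$ satisfies*
$$\sum_{k=1}^N\big(uy_k-w_k(s_k+\gamma)\big)\le1+2^{40}u^2+32T^2\,\mathcal V(y). \tag{4.1}$$

*Proof.* See Appendix 7.3.

In the application, $y$ comes from the linearized constraint and $\gamma$ is the slack at $x^\star$. The rule observes neither. The right side of (4.1) does not depend on the slack, or on how far the constraint rises above its linearization.

### 4.2. The dual method

**Algorithm 2.**

*Initialization:*

1. Set $\bar u_0=0$ and $\rho=R/\sqrt m$.

*Operation:* At each stage $\nu=1,2,\dots$:

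2. Let $N=2^\nu$, take $T$ and $\mu_\ell$ from (3.5) and (3.6), and set $\alpha=48/N$ and $\eta=\theta/(128\alpha T^2M^2)$. Put $v_k=\bar u_{\nu-1}$ for $k\le0$. Start $m$ new copies of Algorithm 1.
3. For $k=1,\dots,N$, collect the outputs of the copies in $w_k\in D$, set
$$v_k=\frac{\alpha\rho w_k+\sum_\ell\mu_\ell v_{k-\ell}}{\alpha+\sum_\ell\mu_\ell}, \tag{4.2}$$
and give the input $(\eta/\rho)\,g^{(i)}(\bar x(v_k))$ to the $i$th copy.
4. Set $\bar u_\nu=\frac1N\sum_{k=1}^Nv_k$. ∎

All queries lie in $D$. Each multiplier is computed from the past values of its own constraint, with $O(\log(Nm))$ operations per call. The method therefore keeps the distributed structure of dual decomposition.

**Theorem 4.2.** *Under Assumption 1, Algorithm 2 yields $\bar x(\bar u_\nu)$ with $2^{\nu+1}-1$ calls in total, and*
$$\|\bar x(\bar u_\nu)-x^\star\|\le2^{28}\,\frac{MR}{\theta}\cdot\frac{T}{N},\qquad\nu\ge1,$$
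*where $N=2^\nu$ and $T$ is given by (3.5).*

*Proof.* See Appendix 7.4.

The constants were chosen to keep the proof short. They are not meant as practical tuning.

## 5. Lower bounds on primal convergence

We first reduce the construction of hard problems to the choice of two sequences of vectors. The vectors $s_t$ will be values of the constraints at vertices of $X$, and the vectors $y_t$ will be the values of their linearization.

**Lemma 5.1.** *Let $N\ge1$ be any integer, let $a_1,\dots,a_N,M_0,R_0>0$, and put $A=\sum_ta_t^2$. Suppose that a rule assigns vectors $s_1,\dots,s_N\in\mathbb R^m$ to every sequence $u_1,\dots,u_N\in D$, with $s_t$ depending only on $u_1,\dots,u_t$. Set $s_{N+1}=y_{N+1}=0$, and suppose that the following hold for every such sequence.*

(a) *For each $t\le N$, the minimum of $u_t^Ts_j$ over $1\le j\le N+1$ is attained at some $j\le t$.*

(b) *There are vectors $y_t\le s_t$ and $u^\star\in D$ with $\|u^\star\|\le R_0$ and $u^{\star T}y_t\ge2A$ for all $t\le N$, such that the matrix $J_0$ with columns $(y_{t+1}-y_t)/a_t$, $t=1,\dots,N$, satisfies $\|J_0\|^2+1\le M_0^2$.*

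*Then*
$$\mathcal R(N,m)\ge\frac{MR}{\theta}\cdot\frac{a_N}{M_0R_0}.$$
*The bound holds already for problems in which $X$ is a polytope, Slater's condition holds, and $g$ is piecewise affine and affine near $x^\star$.*

*Proof.* See Appendix 7.5.

These problems also satisfy the standing assumption of [1]. In the first application of the lemma, each answer makes one new constraint strongly slack. An affine constraint would need a large slope to produce such an isolated dip. A convex constraint only needs a linearization that passes below the dip, and this linearization can descend gradually.

**Proposition 5.2.** *If $m\ge2k$, then*
$$\mathcal R(k,m)\ge\frac{MR}{\theta}\cdot\frac{\ln(2k+1)}{32k}.$$

*Proof.* See Appendix 7.6.

In the second application, the constraints with positive multipliers are hidden among many other violated constraints. Each call reduces the number of candidates only to its cube root.

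**Proposition 5.3.** *If $m\ge2^{12}k^8$, then*
$$\mathcal R(k,m)\ge\frac{MR}{\theta}\cdot\frac{\tau}{204k},\qquad \tau=\min\Big\{k,\big\lfloor\log_3\big(\tfrac14\log_2m\big)\big\rfloor\Big\}.$$

*Proof.* See Appendix 7.7.

The two propositions match Theorem 4.2 and give the main result.

**Theorem 5.4.** *There are absolute constants $c,C>0$ such that, for all $k\ge1$ and $m\ge2k$,*
$$c\,\frac{MR}{\theta}\min\Big\{1,\frac{\Lambda}{k}\Big\}\le\mathcal R(k,m)\le C\,\frac{MR}{\theta}\min\Big\{1,\frac{\Lambda}{k}\Big\},\qquad\Lambda=\ln(2k)+\ln\ln(4m).$$
*The upper bound holds for every $m\ge1$.*

*Proof.* See Appendix 7.8.

For $2k\le m\le e^k$, the optimal error thus has order $(MR/\theta)\ln(2k)/k$. When $m$ is doubly exponential in $k$, no method improves on the single call $\bar x(0)$ by more than a constant factor in the worst case.

## 6. Conclusions

The strong convexity parameter, the multiplier norm and the constraint Jacobian at the solution suffice for accelerated primal convergence of a dual method. Compared with the affine guarantee, the exact loss is a factor of order $\ln(2k)+\ln\ln(4m)$.

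The lower bound concerns deterministic methods with $m\ge2k$, and the error is the distance to the solution. We have not determined the optimal rates for randomized methods, for $m<2k$, or for the objective error and the constraint violation.

## 7. Appendix

### 7.1. Proof of Lemma 3.1

The function $E$ is convex because $d$ is concave. If $\varphi$ is $\theta$-strongly convex on $X$ with minimizer $x'$, then $\varphi(x)\ge\varphi(x')+\frac\theta2\|x-x'\|^2$ on $X$. Taking $\varphi=\mathcal L(\cdot,u)$ and $x=x^\star$ gives (3.1). Taking $\varphi=\mathcal L(\cdot,v)$ and $x=\bar x(u)$ gives
$$d(u)+g(\bar x(u))^T(v-u)\ge d(v)+\tfrac\theta2\|\bar x(u)-\bar x(v)\|^2,$$
which is (3.2).

Finally, take $\varphi(x)=f(x)+u^{\star T}Jx$ and write $z=\bar x(u)-x^\star$. Then
$$E(u)=f(x^\star)-f(\bar x(u))-u^T\hat g(u)\le u^{\star T}Jz-\tfrac\theta2\|z\|^2-u^T\hat g(u).$$
This implies (3.3). Since $u\ge0$ and $\hat g(u)\ge Jz$, the right side is at most $M\|u-u^\star\|\|z\|-\frac\theta2\|z\|^2$, which implies (3.4). ∎

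### 7.2. Proof of Lemma 3.2

Fix $k$ and let $A_j=2^{-j}\sum_{k-2^j<i\le k}y_i$, so that $A_0=y_k$. By the Cauchy–Schwarz inequality,
$$|A_j-A_{j+1}|=2^{-j-1}\Big|\sum_{k-2^j<i\le k}(y_i-y_{i-2^j})\Big|\le\big(2^{-j}V_{2^j}(y)\big)^{1/2}.$$
Also $|A_\nu|\le(V_N(y)/N)^{1/2}$, because $V_N(y)=\sum_iy_i^2$. Summing and applying Cauchy–Schwarz again gives
$$y_k^2\le(\nu+1)\sum_{j=0}^\nu2^{-j}V_{2^j}(y)\le(\nu+1)^2\mathcal V(y).\qquad∎$$

### 7.3. Proof of Proposition 4.1

Put $h=\max_k|y_k|$, $Y=\sum_ky_k$ and $P=\sum_kw_k(s_k+\gamma)$. Lemma 3.2 gives $h^2\le T^2\mathcal V(y)$.

**Step 1: the earnings are large when $c_N$ is large.** Summing the recursion for the base stake gives $\sum_{j\le k}w_j^0\le\frac12\sum_{j\le k}w_j^0+2c_{k-1}$. Hence
$$\sum_{j=1}^kw_j^0\le4c_{k-1},\qquad1\le k\le N. \tag{7.1}$$
Since $b_k\le\gamma+h$, the base stakes contribute at least $\sum_kw_k^0(s_k+b_k)-4hc_N$ to $P$.

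A deposit of level $\lambda$ totals at most $\lambda^2/4$ over all accounts. Each level occurs at most once, so all deposits total at most $c_N^2/3$. Whenever an account places a stake, its balance is at most $2\beta^2$.

For each account, consider its contribution to $P$ plus the deposits it received. As $\gamma\ge0$, this quantity is at least $\beta^2$ for a cashed account, and is nonnegative for an account that stays open. If an account is abandoned with balance $W$, its last stake is at most $8W/(7\beta)$ and $s_k+\gamma\ge-h$. The quantity is then at least $W(1-8h/(7\beta))$. This bound is negative only if $\beta<8h/7$, and is then at least $-16h\beta/7$. Summing over these dyadic $\beta$ gives at least $-6h^2$.

By the definition of $c_N$,
$$P\ge c_N^2-1-4hc_N-6h^2-\tfrac13c_N^2\ge\tfrac12c_N^2-1-30h^2. \tag{7.2}$$

This proves (4.1) if $u=0$ or $\mathcal V(y)=0$. It also does so if $h\ge N\sqrt m$, since then $uY\le h^2$. We may therefore assume that $\gamma=0$, $\mathcal V(y)>0$ and $Y\le B$. Let $\sigma$ be the dyadic number with $\mathcal V(y)\le\sigma^2<4\mathcal V(y)$. It suffices to prove
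$$Y\le2^{20}(c_N+T\sigma). \tag{7.3}$$
Indeed, (7.3) gives $uY\le\frac12c_N^2+2^{40}u^2+2T^2\mathcal V(y)$, and (4.1) then follows from (7.2).

Since $Y\le B$, in proving (7.3) we may assume that $c_N\le B$ and $T\sigma\le B$. Set $s_j=b_j=0$ for $j\le0$, and put $\zeta_j=s_j+b_j$. By (3.5),
$$2^{T/4}\ge\log_2(8B)\quad\text{and}\quad2^{T/4}>N^2.$$

**Step 2: the level follows the inputs.** We first show that, for $0<H\le8B$,
$$\zeta_j\ge H\text{ for at least }T/4\text{ indices }j\le k\quad\Longrightarrow\quad c_k\ge\frac{H}{2N}. \tag{7.4}$$
At each such index, $w_j^0\ge c_{j-1}/N$ gives $c_j^2\ge c_{j-1}H/N$. So the nonincreasing ratio $H/(Nc_j)$ drops to at most the square root of its previous value. It starts below $8B$ and therefore ends at most at $(8B)^{2^{-T/4}}\le2$.

Next fix $k\in\{1,\dots,N\}$ and let $H=8c_{k-1}$. We claim that at least $T/4$ indices $j\in[k-T,k-1]$ satisfy $\zeta_j\le H$.

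Suppose not. Then each half of this window contains more than $T/4$ indices with $\zeta_j>H$, all of them positive. Applying (7.4) to the first half gives
$$w^0_{k-T/2}\ge\frac{H}{2N^2}=\frac{4c_{k-1}}{N^2}.$$
In the second half we always have $w_{j+1}^0\ge w_j^0/2$. When $\zeta_j>H$, we also have
$$w_{j+1}^0\ge c_j-c_{j-1}\ge\frac{w_j^0\zeta_j}{2c_{k-1}}\ge4w_j^0.$$
Thus $w_k^0\ge2^{T/4}\cdot4c_{k-1}/N^2>4c_{k-1}$, contradicting (7.1). This proves the claim.

Among the indices in the claim, choose $j$ to minimize $|y_k-y_j|$, and call the minimum $\delta_k$. Then $\delta_k^2\le\frac4T\sum_{\ell\le T}(y_k-y_{k-\ell})^2$. Using $y_j\le s_j$, $b_{k-T}\le b_j$ and (3.6), we obtain
$$y_k+b_{k-T}\le8c_{k-1}+\delta_k,\qquad\sum_k\delta_k^2\le4T\sigma^2. \tag{7.5}$$

Since $V_1(y)\le\sigma^2$, we have $|y_k-y_j|\le\sqrt T\sigma$ for $k-T\le j\le k$. It follows that
$$y_k+b_k\le8c_{k-1}+\sqrt T\sigma. \tag{7.6}$$
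Indeed, if $b_k=b_{k-T}$, this follows from (7.5). Otherwise $b_k=-s_j\le-y_j$ for some $j\in(k-T,k]$.

**Step 3: an open account bounds the drift.** Suppose that a deposit of level $\lambda$ is made at time $k_1$. Let $k_1<k_2\le N$, and let $\beta\le2^9B$ be dyadic with $\beta>c_{k_2-1}$, $\beta\ge8b_{k_2-1}$ and $\beta\ge2\sigma$. We show that
$$\sum_{k=k_1+1}^{k_2}\min\{y_k,\beta/8\}\le3\beta\ln(e\beta/\lambda). \tag{7.7}$$

The conditions imply that account $\beta$ is neither cashed nor abandoned before time $k_2$, and that it receives $\lambda^3/(4\beta)$ at time $k_1$. Put
$$p_k=[s_k/\beta]_{1/8},\qquad q_k=[y_k/\beta]_{1/8},\qquad r_k=p_k-q_k\in[0,1/4].$$
For $k_1<k<k_2$ we have $s_k/\beta\ge p_k$. At these times the balance is multiplied by at least
$$\frac{1+p_k-p_{k-1}}{1-p_{k-1}}\ge\exp\big(p_k-(p_k-p_{k-1})^2\big).$$
Here we used $z-z^2\le\ln(1+z)\le z$ for $z\ge-1/2$. Moreover,
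$$(p_k-p_{k-1})^2\le2(q_k-q_{k-1})^2+2(r_k-r_{k-1})^2\le\frac{2(y_k-y_{k-1})^2}{\beta^2}+\frac{r_k+r_{k-1}}2.$$
When we sum the exponents, the terms $r_k$ in $p_k=q_k+r_k$ absorb the last fraction, except for $r_{k_1}/2\le1/8$. Later deposits only increase the balance, and the account is not cashed. Therefore
$$\sum_{k_1<k<k_2}q_k-\frac18-\frac{2\sigma^2}{\beta^2}\le\ln\frac{4\beta^3}{\lambda^3}.$$
Now use $\min\{y_k,\beta/8\}\le\beta q_k$, and bound the term $k=k_2$ by $\beta/8$. Since $\ln4+\frac18+\frac12+\frac18<3$, this proves (7.7).

**Step 4: the times with $c_{k-1}\ge\sigma$.** Partition these times into the intervals $I_\lambda=\{k:\lambda\le c_{k-1}<2\lambda\}$, where $\lambda\in[\sigma,c_N]$ is dyadic. Each nonempty $I_\lambda$ begins immediately after a deposit of level $\lambda$.

An interval with no positive $y_k$ contributes at most zero to $Y$. For any other interval, let $k_2$ be its last time with $y_k>0$, and put $K=16\lambda+\sqrt T\sigma\le17B$. By (7.6), $b_{k_2}\le K$, and $y_k\le K$ throughout $I_\lambda$. Apply (7.7) with the dyadic $\beta\in[8K,16K)$. Since $\ln(ez)\le z$,
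$$\sum_{k\in I_\lambda}y_k\le\frac{3\beta^2}{\lambda}\le1536\Big(256\lambda+\frac{T\sigma^2}{\lambda}\Big).$$
Summing over $\lambda$, these times contribute at most $786432\,c_N+3072\,T\sigma$ to $Y$.

**Step 5: the times with $c_{k-1}<\sigma$.** For these times put $y_k'=\min\{y_k,16\sigma-b_{k-T}\}$. From (7.5) and $\delta_k\le8\sigma+\delta_k^2/(32\sigma)$, we get $y_k\le y_k'+\delta_k^2/(32\sigma)$. Replacing $y_k$ by $y_k'$ thus loses at most $T\sigma/8$ in total. Split the times into three groups.

(i) *$b_{k-1}>16\sigma$.* All but at most $T$ of these times have $b_{k-T}>16\sigma$, and hence $y_k'<0$. The sum of $y_k'$ is at most $16T\sigma$.

(ii) *$b_{k-1}\le16\sigma$ and $c_{k-1}<\sigma/(2N^2)$.* As $\zeta_k\ge y_k$, (7.4) with $H=\sigma/N$ shows that at most $T/4$ of these times have $y_k\ge\sigma/N$. The sum is at most $\sigma+4T\sigma$.

(iii) *$b_{k-1}\le16\sigma$ and $\sigma/(2N^2)\le c_{k-1}<\sigma$.* These times form an interval. If it is nonempty, it begins immediately after a deposit of level at least $\sigma/(2N^2)$, because this number is dyadic. By (7.7) with $\beta=128\sigma$, the sum is at most $384\sigma\ln(256eN^2)\le384T\sigma$.

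The times in this step contribute at most $406\,T\sigma$ to $Y$. Together with Step 4, this proves (7.3). ∎

### 7.4. Proof of Theorem 4.2

Consider stage $\nu$. Write $x_k=\bar x(v_k)$ and $E_k=E(v_k)$ for $k\le N$. Put $z_k=x_k-x^\star$ for $k\ge1$ and $z_k=0$ for $k\le0$. Apply Proposition 4.1 to the $i$th copy with
$$y_k=\frac\eta\rho(Jz_k)^{(i)},\qquad\gamma=-\frac\eta\rho\,g^{(i)}(x^\star),\qquad u=\frac{u^{\star(i)}}{\rho}.$$
Its hypotheses follow from convexity, feasibility, complementary slackness and $\|u^\star\|\le R$. Sum over $i$, multiply by $\rho^2/\eta$, and use $\mathcal V(Jz)\le M^2\mathcal V(z)$. This gives
$$S:=\sum_{k=1}^N\big(u^{\star T}Jz_k-\rho w_k^T\hat g(v_k)\big)\le\frac{2^{41}R^2}{\eta}+32\eta T^2M^2\,\mathcal V(z). \tag{7.8}$$

Add $\alpha$ times (3.3) at $v_k$ to the sum over $\ell$ of $\mu_\ell$ times (3.2) at $(v_k,v_{k-\ell})$. By (4.2), the vector multiplying $\hat g(v_k)$ is $-\alpha\rho w_k$. Summing over $k$ yields
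$$\alpha\sum_{k=1}^NE_k+\sum_\ell\mu_\ell\sum_{k=1}^N\Big(E_k-E_{k-\ell}+\frac\theta2\|x_k-x_{k-\ell}\|^2\Big)\le\alpha S. \tag{7.9}$$

Since $E\ge0$, we have $\sum_k(E_k-E_{k-\ell})\ge-\ell E_0$. For $k>\ell$, we have $z_k-z_{k-\ell}=x_k-x_{k-\ell}$. For $k\le\ell$, (3.1) gives $\|z_k-z_{k-\ell}\|^2\le2\|x_k-x_0\|^2+4E_0/\theta$. Hence
$$\frac\theta2\sum_{k=1}^N\|x_k-x_{k-\ell}\|^2\ge\frac\theta4V_\ell(z)-\ell E_0.$$
Using $\sum_\ell\ell\mu_\ell\le3$ and the convexity of $E$ in (7.9), we obtain
$$48E(\bar u_\nu)+\frac\theta4\mathcal V(z)\le6E(\bar u_{\nu-1})+\alpha S.$$

Substitute (7.8). The terms in $\mathcal V(z)$ cancel because $32\alpha\eta T^2M^2=\theta/4$, leaving
$$E(\bar u_\nu)\le\frac18E(\bar u_{\nu-1})+2^{54}\,\frac{M^2R^2T^2}{\theta N^2}.$$
By (3.4), $E(\bar u_0)\le M^2R^2/(2\theta)$. From one stage to the next, $N$ doubles and $T$ does not decrease. Induction gives $E(\bar u_\nu)\le2^{55}M^2R^2T^2/(\theta N^2)$, and (3.1) gives the stated bound.

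The stages use $2^{\nu+1}-2$ calls, and one more call gives $\bar x(\bar u_\nu)$. ∎

### 7.5. Proof of Lemma 5.1

Let $r=MR/(\theta M_0R_0)$. The substitution
$$(f,g,X)\mapsto\big(\theta r^2f(\cdot/r),\ (Mr/M_0)\,g(\cdot/r),\ rX\big)$$
changes the parameters $(1,M_0,R_0)$ into $(\theta,M,R)$. It multiplies primal points by $r$ and multipliers by $R/R_0$. It therefore suffices to force an error of $a_N$ for the parameters $(1,M_0,R_0)$.

**The answers.** For $x\in\mathbb R^{N+1}$, write $\xi_0=1$, $\xi_j=x^{(j)}/a_j$ for $1\le j\le N$, and $\omega=x^{(N+1)}$. Let
$$X=\{x:\ \xi_0\ge\xi_1\ge\dots\ge\xi_{N-1}\ge|\xi_N|,\ \ 0\le\omega\le1\}.$$
Put $p_t=\sum_{j<t}a_je_j$ and $F_t=\operatorname{conv}\{p_1,\dots,p_t\}$ for $1\le t\le N+1$. The part of $X$ with $\xi_N\ge0$ is $X^+=F_{N+1}+[0,1]e_{N+1}$.

The affine map
$$\phi(x)=s_1+\sum_{j=1}^N\xi_j(s_{j+1}-s_j)$$
satisfies $\phi(p_t)=s_t$, and its restriction to $F_t$ depends only on $s_1,\dots,s_t$. We can thus answer the query $u_t$ with the minimizer $x_t$ of $\frac12\|x\|^2+u_t^T\phi(x)$ over $F_t$, together with the values $\frac12\|x_t\|^2$ and $\phi(x_t)$.

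**The problem.** After the last query, take $y_t$ and $u^\star$ from (b), and let $\psi(x)=y_1+\sum_{j=1}^N\xi_j(y_{j+1}-y_j)$. Choose $\epsilon\in(0,1/\sqrt m]$ such that $\epsilon\|u\|_1\le A$ for $u\in\{u_1,\dots,u_N,u^\star\}$. Define
$$g(x)=\max\{\phi(x)-\epsilon\xi_N\mathbf 1,\ \psi(x)\}-\epsilon\omega\mathbf 1,$$
$$f(x)=\tfrac12\|x\|^2+A(\xi_N+\omega)+\Gamma\max\{0,-\xi_N\},$$
and put $J=[J_0,\,-\epsilon\mathbf 1]$. Then $\|J\|\le M_0$.

All terms not involving $\Gamma$ are Lipschitz on the compact set $X$. We can therefore fix $\Gamma>0$ so large that replacing a negative $\xi_N$ by zero increases none of the functions $\mathcal L(x,u_t)$ and $f(x)+u^{\star T}Jx$. It is then enough to minimize these functions over $X^+$.

**Consistency.** On $F_N$ we have $\xi_N=\omega=0$ and $\psi\le\phi$, so $g=\phi$ and $f=\frac12\|\cdot\|^2$ there. On $X^+$, the choice of $\epsilon$ gives
$$\mathcal L(x,u_t)\ge\tfrac12\|x\|^2+u_t^T\phi(x).$$
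Let $j\le t$ be an index given by (a). For $x\in X^+$, set $\omega=0$ and move the barycentric weights of $p_{j+1},\dots,p_{N+1}$ to $p_j$. This sets some coordinates to zero and leaves the others unchanged, so it does not increase $\|x\|$. By (a), it does not increase $u_t^T\phi(x)$ either. The resulting point lies in $F_t$. Hence $\bar x(u_t)=x_t$, and all the answers are correct.

**The solution.** Let $x^\star=p_{N+1}$. Near this point the maximum defining $g$ is attained by $\psi$, so $g(x)=J(x-x^\star)$ there. For $t\le N$, the derivative of $f(x)+u^{\star T}Jx$ at $x^\star$ in the direction $p_t-x^\star$ is
$$-\sum_{j\ge t}a_j^2-A+u^{\star T}y_t\ge0.$$
In the direction $e_{N+1}$ it is $A-\epsilon\|u^\star\|_1\ge0$. The function is a convex quadratic on $X^+$, so $x^\star$ minimizes it there, and hence on $X$. Thus Assumption 1 holds. Also $g(x^\star+e_{N+1})=-\epsilon\mathbf 1$, so nearby interior points of $X$ are strictly feasible.

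Finally, reflect the problem in the hyperplane $x^{(N)}=0$. This changes neither $X$ nor any answer, and moves the solution by $2a_N$. On one of the two problems, the output is at distance at least $a_N$ from the solution. ∎

### 7.6. Proof of Proposition 5.2

Take $N=k$, $a_t=1$ for $t<N$, and $a_N=\sqrt N$. Then $A<2N$. Let $Q=\{1,\dots,2N\}$ and
$$H_j=\sum_{r=1}^j\frac1{r-1/2},\qquad H_0=0,\qquad H=H_N\ge\ln(2N+1).$$
Choose $i_t\in Q\setminus\{i_1,\dots,i_{t-1}\}$ to maximize $u_t^{(i)}$, and set
$$s_t=H\Big(\frac{\mathbf 1_Q}{2N}-e_{i_t}\Big).$$
The maximum of $u_t^{(i)}$ over all of $Q$ is attained at some $i_j$ with $j\le t$. This $j$ minimizes $u_t^Ts_j$ over $j\le N$, and the minimum is nonpositive. So condition (a) of Lemma 5.1 holds.

Let $C=Q\setminus\{i_1,\dots,i_N\}$. For $t\le N$, put
$$y_t=\frac H{2N}\mathbf 1_C-\sum_{j=1}^N\big(H-H_{|t-j|}\big)e_{i_j},\qquad u^\star=\frac{8N}{H}\mathbf 1_C.$$
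Then $y_t\le s_t$, $u^{\star T}y_t=4N\ge2A$, and $\|u^\star\|=8N^{3/2}/H=:R_0$.

For $t<N$, the entry of $y_{t+1}-y_t$ in row $i_j$ is $1/(t-j+\frac12)$, and the other entries vanish. The numbers $1/(l+\frac12)$, $l\in\mathbb Z$, are the Fourier coefficients of $\vartheta\mapsto\mathrm i\pi e^{-\mathrm i\vartheta/2}$ on $[0,2\pi]$. By Parseval's identity, convolution with them has norm $\pi$ on $\ell_2(\mathbb Z)$. The first $N-1$ columns of $J_0$ therefore form a matrix of norm at most $\pi$.

For the last column, note that
$$\sum_{j=0}^{N-1}(H-H_j)^2=\sum_{r,r'=1}^N\frac{\min\{r,r'\}}{(r-\frac12)(r'-\frac12)}\le\sum_{r,r'=1}^N\frac{2}{\max\{r,r'\}-\frac12}=4N.$$
In particular $H^2\le4N$, so $\|y_N\|^2\le4N+H^2/(4N)\le5N$. Thus $\|J_0\|^2+1\le\pi^2+6<16$. Lemma 5.1 applies with $M_0=4$, and $a_N/(M_0R_0)=H/(32N)$. ∎

### 7.7. Proof of Proposition 5.3

The hypothesis gives $\tau\ge1$. Let $L=\lceil k/\tau\rceil$ and $N=L\tau$, so that $k\le N\le2k$. For $r=0,\dots,\tau$, put $m_r=2^{3^{\tau-r}}$. Then $m_{r-1}=m_r^3$, $m_\tau=2$ and $m_0\le m^{1/4}$. Consequently,
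$$m\ge4N^4m_0^2. \tag{7.10}$$
Set $\delta=2Nm_0/m$. Divide the calls into $L$ blocks of length $\tau$, and write $t=(j-1)\tau+r$ for the $r$th call of block $j$.

**The rule.** Before block $j$, choose a set $C_{j,0}$ of $m_0$ indices, disjoint from the sets of earlier blocks, on which every earlier query $u$ satisfies $u^{(i)}\le2N\|u\|_1/m$. This is possible because each query excludes at most $m/(2N)$ indices and $Lm_0\le m/2$.

At call $t=(j-1)\tau+r$, let $C_{j,r}$ consist of $m_r$ indices in $C_{j,r-1}$ with the smallest values of $u_t^{(i)}$. Set
$$\tilde s_t=\mathbf 1_{C_{j,r}}-2m_r^{-2}\,\mathbf 1_{C_{j,r-1}},\qquad s_t=\tilde s_t-(N+1-t)\delta\mathbf 1.$$

**Condition (a).** Since $m_r/m_{r-1}=m_r^{-2}$, the choice of $C_{j,r}$ gives
$$u_t^T\tilde s_t\le-u_t^T\mathbf 1_{C_{j,r}}\le0.$$
If $t'>t$ lies in the same block, then $\tilde s_{t'}\ge-\mathbf 1_{C_{j,r}}$, so $u_t^T\tilde s_{t'}\ge u_t^T\tilde s_t$. If $t'$ lies in a later block $j'$, then
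$$u_t^T\tilde s_{t'}\ge-u_t^T\mathbf 1_{C_{j',0}}\ge-\delta\|u_t\|_1.$$
In both cases, and also for $t'=N+1$, we obtain
$$u_t^T(s_{t'}-s_t)\ge(t'-t-1)\,\delta\|u_t\|_1\ge0.$$

**Condition (b).** Let $\tilde y_j$ be the entrywise minimum of the vectors $\tilde s_t$ in block $j$. It equals $1/2$ on $C_{j,\tau}$, equals $-2m_r^{-2}$ on $C_{j,r-1}\setminus C_{j,r}$, and vanishes elsewhere. The vectors $\tilde y_j$ have disjoint supports, and
$$\|\tilde y_j\|^2\le\frac12+4\sum_{r=1}^\tau\frac1{m_r}<4.$$
For $t$ in block $j$, put $y_t=\tilde y_j-(N+1-t)\delta\mathbf 1$, so that $y_t\le s_t$. Take $a_N=\sqrt L$, take $a_t=1$ at the ends of the other blocks, and take $a_t=1/\sqrt\tau$ otherwise. Then $A\le3L$.

The matrix $J_0$ is a sum of two matrices. The nonzero columns of the first are $(\tilde y_{j+1}-\tilde y_j)/a_{j\tau}$, where $\tilde y_{L+1}=0$. It is a difference of two matrices with orthogonal columns of norm at most $2$, so its norm is at most $4$. The second has columns $\delta\mathbf 1/a_t$. By (7.10), its Frobenius norm is at most $\delta\sqrt{mN\tau}\le2N^2m_0/\sqrt m\le1$. We may thus take $M_0=6$.

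Let $u^\star$ equal $12L$ on the $2L$ indices of $\bigcup_jC_{j,\tau}$ and zero elsewhere. Then $\|u^\star\|\le17L^{3/2}=:R_0$. By (7.10), $2LN\delta\le1/2$, and so
$$u^{\star T}y_t\ge12L(1-2LN\delta)\ge6L\ge2A.$$

Lemma 5.1 now gives $\mathcal R(k,m)\ge\mathcal R(N,m)\ge MR/(102\,\theta L)$. The claim follows from $L\le2k/\tau$. ∎

### 7.8. Proof of Theorem 5.4

By (3.1) and (3.4), the single call $\bar x(0)$ has error at most $MR/\theta$. This covers $k\le2$ and the first term of the minimum. For $k\ge3$, apply Theorem 4.2 with the largest $\nu$ such that $2^{\nu+1}-1\le k$. Then $k/4<N\le k$ and $T=O(\Lambda)$, which proves the upper bound.

If $2k\le m<2^{12}k^8$, then $\Lambda=O(\ln(2k+1))$, and Proposition 5.2 gives the lower bound. If $m\ge2^{12}k^8$, then $\lfloor\log_3(\frac14\log_2m)\rfloor$ is at least an absolute constant times $\ln\ln(4m)$. The larger of the bounds in Propositions 5.2 and 5.3 is then at least an absolute constant times $(MR/\theta)\min\{1,\Lambda/k\}$. ∎

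## References

[1] J. Lu and M. Johansson, "Convergence analysis of approximate primal solutions in dual first-order methods," arXiv:1502.06368, 2015.

[2] A. Beck, A. Nedić, A. Ozdaglar, and M. Teboulle, "An $O(1/k)$ gradient method for network resource allocation problems," *IEEE Transactions on Control of Network Systems*, vol. 1, pp. 64–73, 2014.

[3] P. Giselsson, M. D. Doan, T. Keviczky, B. De Schutter, and A. Rantzer, "Accelerated gradient methods and dual decomposition in distributed model predictive control," *Automatica*, vol. 49, pp. 829–833, 2013.

[4] I. Necoara, A. Patrascu, and A. Nedić, "Complexity certifications of first order inexact Lagrangian methods for general convex programming," arXiv:1506.05328, 2015.

[5] H. Yu and M. J. Neely, "On the convergence time of dual subgradient methods for strongly convex programs," arXiv:1503.06235, 2015.

[6] B. Goujaud, A. Taylor, and A. Dieuleveut, "Optimal first-order methods for convex functions with a quadratic upper bound," arXiv:2205.15033, 2022.

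[7] Z. Zhang and G. Lan, "Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization," arXiv:2210.05807, 2022.

[8] P. Klein and N. E. Young, "On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms," arXiv:cs/0205046, 2002.

[9] A. Cutkosky, "Anytime online-to-batch conversions, optimism, and acceleration," arXiv:1903.00974, 2019.

[10] F. Orabona and D. Pál, "Coin betting and parameter-free online learning," in *Advances in Neural Information Processing Systems*, 2016.

[11] C.-Y. Wei, Y.-T. Hong, and C.-J. Lu, "Tracking the best expert in non-stationary stochastic environments," in *Advances in Neural Information Processing Systems*, 2016.

[12] W. M. Koolen and T. van Erven, "Second-order quantile methods for experts and combinatorial games," in *Conference on Learning Theory*, 2015.

[13] Y. Zhao, A. Jacobsen, N. Cesa-Bianchi, and P. Zhao, "Gradient-variation regret bounds for unconstrained online learning," arXiv:2604.11151, 2026.

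[14] J. Zhang and A. Cutkosky, "Unconstrained robust online convex optimization," arXiv:2506.12781, 2025.

[15] B. S. Kashin and A. A. Saakyan, *Orthogonal Series*. American Mathematical Society, 1989.

[16] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[17] Y. Drori, "The exact information-based complexity of smooth convex minimization," arXiv:1606.01424, 2016.
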